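# Sharp Bounds for the Discretisation of Continuous Controls – Driftless HJB Obstacle Problems with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many controls are needed to approximate an HJB obstacle problem with a compact control set to accuracy $\varepsilon$ in the maximum norm. We consider stationary problems on $\mathbb R^d$ without drift, whose controlled diffusion matrix and running cost do not depend on the state. The diffusion may degenerate, and source and obstacle are bounded and Lipschitz. The worst-case number of controls is of order $\varepsilon^{-\gamma}$, where $\gamma=\frac12\lfloor d(2d+1)/3\rfloor$, with an additional factor $\log(1/\varepsilon)$ exactly when $d\equiv2\pmod 3$. The lower bound holds for one fixed problem in each dimension, and the approximating operators need not come from the given control set. Without the obstacle, we obtain the same exponent for accuracy uniformly over the sources, but leave open whether the logarithm is needed.

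*Key Words:* HJB Equation, HJB Obstacle Problem, Control Discretisation, Lower Bound, Polytope Approximation, Viscosity Solution

*Mathematics Subject Classification:* 65N15, 49L25, 52A27, 93E20

## 1. Introduction

Numerical methods for Hamilton–Jacobi–Bellman (HJB) equations optimise over the controls at every node and in every iteration. If this cannot be done in closed form, the control set is commonly replaced by a finite one, whose size then multiplies the cost of the optimisation.

We study this replacement for the following two equations. Let $\mathbf U$ be compact, and let the symmetric $d\times d$ matrices $0\le a_u\le I$ and the numbers $|c_u|\le1$ depend continuously on $u\in\mathbf U$. For bounded $1$-Lipschitz functions $f$ and $P$, set
$$\mathcal L_uV:=V-\operatorname{tr}(a_uD^2V)-c_u-f .$$

**Problem 1.1.** Find a bounded function $V$ on $\mathbb R^d$ such that $\max_{u\in\mathbf U}\mathcal L_uV=0$.

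**Problem 1.2.** Find a bounded function $W$ on $\mathbb R^d$ such that $\min\{\max_{u\in\mathbf U}\mathcal L_uW,\ W-P\}=0$.

Both can be read as one implicit time step of a parabolic problem, with $f$ the previous time level.

Witte and Reisinger [12] solve discrete equations of these two types by penalisation, extending their method for finite control sets [11]. They require only continuous dependence on the control. Their Remark 7.1 asserts, without a rate, that this dependence may be approximated, for instance by piecewise constant or piecewise linear functions, and their experiments use control grids of 1001 and 102 points. Either kind of interpolation amounts to using finitely many operators. We ask for the best rate that such an approximation can have independently of the spatial mesh.

Finite approximations of the control set are also analysed in [10]. Miao [8, Proposition 5.3] proves a bound that is quadratic in the spacing of the controls, for scalar diffusions with a classical value function. For general compact control sets, two bounds follow from known results. Let $n:=d(d+1)/2$. By the theorem of Dudley [5] and Bronshteyn and Ivanov [3], the convex hull of the pairs $(a_u,c_u)$ can be approximated to Hausdorff distance $\delta$ using $O(\delta^{-n/2})$ of them. Hence $O(\varepsilon^{-n/2})$ controls suffice if the solution has bounded second derivatives. For Lipschitz data, the continuous dependence estimates of [7] involve $\sqrt{a_u}$. One then takes $\delta$ of order $\varepsilon^2$ and obtains $O(\varepsilon^{-n})$. We are not aware of an earlier lower bound for this class.

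We show that neither expression is the correct order for Problem 1.2 when $d\ge2$. Define
$$\gamma:=\frac12\Big\lfloor\frac{d(2d+1)}3\Big\rfloor,\qquad
\Phi(\varepsilon):=\begin{cases}\varepsilon^{-\gamma}\log(1/\varepsilon)&\text{if } d\equiv2\pmod3,\\ \varepsilon^{-\gamma}&\text{otherwise.}\end{cases}\tag{1.1}$$
Then $O(\Phi(\varepsilon))$ controls, chosen independently of $f$ and $P$, always suffice (Theorem 3.4). There is also a single obstacle problem for which this many are necessary as $\varepsilon\to0$ (Theorem 4.4). The exponents compare as follows, where a star marks the logarithmic factor.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| smooth solutions, $n/2$ | 1/2 | 3/2 | 3 | 5 | 15/2 | 21/2 |
| Lipschitz data, from [3, 5, 7], $n$ | 1 | 3 | 6 | 10 | 15 | 21 |
| Lipschitz data, sharp, $\gamma$ | 1/2 | 3/2\* | 7/2 | 6 | 9\* | 13 |

The exponent comes from degenerate controls. A solution may have a kink across the range of a diffusion matrix of rank $k$, so this range has to be resolved to accuracy $\varepsilon$. Within the range, convexity makes accuracy $\sqrt\varepsilon$ sufficient. This gives the exponent $k(d-k)+k(k+1)/4$, which is largest for $k$ near $2d/3$. If $d\equiv2\pmod3$, two ranks tie, and all scales between them contribute equally.

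Our extremal examples have $n$ control parameters. A space-filling curve turns them into examples with a control interval, as in [12], but not with Lipschitz dependence on the control. If $(\sqrt{a_u},c_u)$ is Lipschitz on a box in $\mathbb R^r$, a uniform grid of $O(\varepsilon^{-r})$ points is enough (cf. Lemma 2.2).

### Structure of this Paper

*Section 2.* We fix the notation and recall how solutions depend on the coefficients.

*Section 3.* We prove the upper bound by applying an anisotropic version of the argument of [3, 5] on each cell of a covering of the positive definite matrices.

*Section 4.* We prove the matching lower bound for the obstacle problem.

*Section 5.* We prove a lower bound of order $\varepsilon^{-\gamma}$ for the equation without obstacle.

*Section 6.* We transfer the bounds to convergent spatial discretisations.

## 2. Problem Formulation

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\#$ for cardinality. Eigenvalues are listed in decreasing order. The letter $C$ denotes positive constants that depend only on $d$.

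**Definition 2.1.** A *family* is a non-empty compact set $\Theta$ of pairs $(a,c)$, where $0\le a\le I$ is a symmetric matrix and $c\in\mathbb R$. It is *normalised* if $|c|\le1$ for all its members. We set
$$H_\Theta(X):=\min_{(a,c)\in\Theta}\{\operatorname{tr}(aX)+c\}.$$
A function on $\mathbb R^d$ is *admissible* if it is bounded and $1$-Lipschitz.

For $\Theta=\{(a_u,c_u):u\in\mathbf U\}$, Problems 1.1 and 1.2 read
$$V-H_\Theta(D^2V)=f\qquad\text{and}\qquad\min\{W-H_\Theta(D^2W)-f,\ W-P\}=0 .$$
For any family and admissible data, both equations satisfy the comparison principle for bounded viscosity sub- and supersolutions. By Perron's method, they have unique bounded continuous solutions $V_\Theta$ and $W_\Theta$ (cf. [4]). Passing to the convex hull of $\Theta$ does not change $H_\Theta$.

The next lemma is a continuous dependence estimate of the kind proved in [7]. We include the short argument.

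**Lemma 2.2.** *Let $\Theta'\subset\Theta$ be families and $\delta>0$. Suppose that for every $(a,c)\in\Theta$ there is $(a',c')\in\operatorname{conv}\Theta'$ with $|\sqrt a-\sqrt{a'}|\le\delta$ and $c'\le c+\delta$. Then, for all admissible data,*
$$0\le W_{\Theta'}-W_\Theta\le5\delta\qquad\text{and}\qquad0\le V_{\Theta'}-V_\Theta\le5\delta .$$

*Proof.* The lower bounds follow by comparison, since $H_{\Theta'}\ge H_\Theta$. For $\alpha>0$, let $(x,y)$ maximise
$$W_{\Theta'}(x)-W_\Theta(y)-\frac{|x-y|^2}{2\delta}-\alpha|x|^2 .$$
If $W_{\Theta'}(x)\le P(x)$, then $W_{\Theta'}(x)-W_\Theta(y)\le|x-y|$. Otherwise, the Crandall–Ishii lemma [4, Theorem 3.2] gives symmetric matrices $X$ and $Y$ with
$$W_{\Theta'}(x)-H_{\Theta'}(X+2\alpha I)\le f(x),\qquad W_\Theta(y)-H_\Theta(Y)\ge f(y),$$
and $\operatorname{tr}(a'X)-\operatorname{tr}(aY)\le3|\sqrt{a'}-\sqrt a|^2/\delta$ for all $a,a'\ge0$. Let $(a,c)$ attain $H_\Theta(Y)$, and take $(a',c')$ as in the hypothesis. In both cases, we obtain
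$$W_{\Theta'}(x)-W_\Theta(y)\le|x-y|+4\delta+2\alpha d .$$
As $s-s^2/(2\delta)\le\delta/2$, the maximum is at most $5\delta+2\alpha d$. Restricting to the diagonal and letting $\alpha\to0$ proves the first claim. For the second, only the latter case occurs. ∎

We will use the weights $w_j:=d+1-\frac32j$, $1\le j\le d$. They decrease, $w_1>0$, and one of them vanishes if and only if $d\equiv2\pmod3$. With $k:=\lfloor2(d+1)/3\rfloor$, we have
$$\sum_jw_j=\frac n2,\qquad\sum_j\max\{w_j,0\}=k(d-k)+\frac{k(k+1)}4=\gamma .\tag{2.1}$$
The last equality is checked by inserting $d=3r$, $3r+1$ and $3r+2$.

We also need two standard facts about Lebesgue measure $dq$ on the symmetric matrices (cf. [9]). The measure $(\det q)^{-(d+1)/2}dq$ on the positive definite cone is invariant under $q\mapsto gqg^{T}$ for invertible $g$. Moreover, for a function $F\ge0$ of the eigenvalues,
$$\int F\,dq=C\int_{\lambda_1\ge\dots\ge\lambda_d}F(\lambda)\prod_{i<j}(\lambda_i-\lambda_j)\,d\lambda .\tag{2.2}$$

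## 3. Selecting the Controls

We begin with polytope approximation in a box with unequal sides. The proof adapts the idea of [3, 5], which is to discretise the sum of a boundary point and its normal. Other bounds for thin bodies can be found in [1]. For us, it is essential that the longest side drops out of the product.

**Lemma 3.1.** *Let $D\ge2$ and $s_1\ge\dots\ge s_D\ge1$, and let $K$ be a non-empty compact subset of a box in $\mathbb R^D$ with these side lengths. There is a set $K'\subset K$ such that $K\subset\operatorname{conv}K'+[-D,D]^D$ and*
$$\#K'\le C_D\big(1+\log(s_1/s_2)\big)(s_2\cdots s_D)^{1/2},$$
*where $C_D$ depends only on $D$.*

*Proof.* We may assume $K\subset\prod_i[0,s_i]$. By the separation theorem, it is enough to achieve
$$\max_{x\in K}\xi\cdot x\le\max_{x\in K'}\xi\cdot x+D\qquad\text{whenever }\|\xi\|_\infty=1 .\tag{3.1}$$
Given such a $\xi$, let $l$ maximise $s_l|\xi_l|$, and let $R$ be the largest power of two not exceeding this maximum. Then $1\le R\le s_l$. After multiplication by a factor in $(\frac12,1]$, the vector $\xi$ lies in one of the sets
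$$N_{l,R,\pm}:=\{\xi:\ s_l\xi_l=\pm R,\ \ s_i|\xi_i|\le m_i\text{ for all }i\},\qquad m_i:=\min\{s_i,R\}.$$

Fix one of these sets. For each of its elements $\xi$, choose a maximiser $x\in K$ of $\xi\cdot x$, and put
$$y_i:=\frac{\sqrt{m_i}}{s_i}\,x_i,\qquad\nu_i:=\frac{s_i}{\sqrt{m_i}}\,\xi_i .$$
Both numbers have modulus at most $\sqrt{m_i}$. The points $(y_i+\nu_i)_{i\ne l}$ are therefore covered by $\prod_{i\ne l}5\sqrt{m_i}$ unit cubes. From each occupied cube, we select one pair $(\xi',x')$ and add $x'$ to $K'$. If $(\xi,x)$ belongs to the same cube, then $\xi'\cdot(x-x')\le0$ and $\xi_l=\xi_l'$, so that
$$\xi\cdot(x-x')\le\sum_{i\ne l}(\nu_i-\nu_i')(y_i-y_i')\le\frac14\sum_{i\ne l}(\nu_i+y_i-\nu_i'-y_i')^2\le\frac D4 .$$
Doing this for all the sets and undoing the scaling gives (3.1).

Since $m_l=m_1=R$, we have
$$\prod_{i\ne l}m_i=\prod_{i\ge2}m_i\le\min\{1,R/s_2\}\,s_2\cdots s_D .$$
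Summing the square roots over $l$, the signs and the powers of two $R\le s_1$ yields the bound on $\#K'$. ∎

**Lemma 3.2.** *Let $p=\operatorname{diag}(t_1^2,\dots,t_d^2)>0$, and let $q,q'\ge p/2$. Then*
$$|\sqrt q-\sqrt{q'}|^2\le2\sum_{i,j}\frac{(q-q')_{ij}^2}{t_i^2+t_j^2}.$$

*Proof.* Let $(e_i)$ and $(e_j')$ be orthonormal eigenbases of $q$ and $q'$, with eigenvalues $\lambda_i$ and $\lambda'_j$. Then
$$e_i^T(\sqrt q-\sqrt{q'})e_j'=\frac{e_i^T(q-q')e_j'}{\sqrt{\lambda_i}+\sqrt{\lambda'_j}} .$$
Hence $|\sqrt q-\sqrt{q'}|^2\le\langle q-q',T^{-1}(q-q')\rangle$, where $TY:=qY+Yq'$ acts on $\mathbb R^{d\times d}$ with the Frobenius inner product. With $T_pY:=pY+Yp$, we have $T\ge T_p/2$, and so $T^{-1}\le2T_p^{-1}$. ∎

For $0<p\le4I$ with eigenvalues $t_1^2\ge\dots\ge t_d^2$, define
$$F(p):=\big(1+\log(2/t_1)\big)\prod_j(t_j/\varepsilon)^{j/2}.$$

**Lemma 3.3.** *Let $0<\varepsilon\le\frac12$ and $\varepsilon^2I\le p\le2I$. Let $\Theta$ be a normalised family whose members satisfy $p/2\le a+\varepsilon^2I\le2p$. There is $\Theta'\subset\Theta$ with $\#\Theta'\le CF(p)$ such that every $(a,c)\in\Theta$ satisfies*
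$$|\sqrt a-\sqrt{a'}|+|c-c'|\le C\varepsilon\qquad\text{for some }(a',c')\in\operatorname{conv}\Theta'.$$

*Proof.* We work in an eigenbasis of $p$ and write $q:=a+\varepsilon^2I$. As coordinates of $(a,c)$, we use $c/\varepsilon$ and $q_{ij}/(\varepsilon t_i)$ for $i\le j$.

Since $|q_{ij}|\le2t_it_j$, the family lies in a box with one side of length $8/\varepsilon$ and, for each $j$, with $j$ sides of length $4t_j/\varepsilon\ge1$. Lemma 3.1 gives at most $CF(p)$ points. It also gives, for each $(a,c)$, a convex combination $(a',c')$ of them with
$$|c-c'|\le C\varepsilon,\qquad|(a-a')_{ij}|\le C\varepsilon t_i\quad(i\le j).$$
By convexity, $q':=a'+\varepsilon^2I\ge p/2$, so Lemma 3.2 yields $|\sqrt q-\sqrt{q'}|\le C\varepsilon$. Finally, $|\sqrt q-\sqrt a|$ and $|\sqrt{q'}-\sqrt{a'}|$ are at most $\sqrt d\,\varepsilon$. ∎

**Theorem 3.4.** *For every normalised family $\Theta$ and every $0<\varepsilon\le\frac12$, there is $\Theta'\subset\Theta$ with $\#\Theta'\le C\Phi(\varepsilon)$ such that, for all admissible $f$ and $P$,*
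$$0\le W_{\Theta'}-W_\Theta\le\varepsilon\qquad\text{and}\qquad0\le V_{\Theta'}-V_\Theta\le\varepsilon .$$

*Proof.* The Thompson distance between positive definite matrices $p$ and $q$ is the least $r$ with $e^{-r}p\le q\le e^rp$. Choose a maximal set $p_1,\dots,p_M$ in $\{\varepsilon^2I\le p\le2I\}$ with mutual distances greater than $\log2$. Every $(a,c)\in\Theta$ then satisfies $p_l/2\le a+\varepsilon^2I\le2p_l$ for some $l$.

We apply Lemma 3.3 to each non-empty part of $\Theta$ defined in this way, and let $\Theta'$ be the union of the selected points. By Lemma 2.2, the errors are at most $C\varepsilon$.

It remains to bound $\sum_lF(p_l)$. The balls of radius $\frac12\log2$ about the $p_l$ are disjoint. They lie in $\{\varepsilon^2I/4\le q\le4I\}$ and have equal invariant measure, independent of $\varepsilon$. On each ball, $F$ varies by a bounded factor. We now use (2.2) with $\lambda_j=t_j^2$ and $\prod_{i<j}(\lambda_i-\lambda_j)\le\prod_j\lambda_j^{d-j}$, which gives
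$$\sum_lF(p_l)\le C\int_{\varepsilon^2I/4\le q\le4I}\frac{F(q)\,dq}{(\det q)^{(d+1)/2}}
\le C\varepsilon^{-n/2}\int_{[\varepsilon/2,\,2]^d}\big(1+\log(2/t_1)\big)\prod_jt_j^{w_j}\frac{dt_j}{t_j}.$$
The last integral factorises. The $j$-th factor is at most $C$ if $w_j>0$, which includes the factor containing $\log(2/t_1)$. It is at most $C\log(1/\varepsilon)$ if $w_j=0$, and at most $C\varepsilon^{w_j}$ if $w_j<0$. By (2.1), the sum is at most $C\Phi(\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

**Remark 3.5.** If the operators also contain a state-independent drift with $|b_u|\le1$, then $C\varepsilon^{-d/2}\Phi(\varepsilon)$ controls suffice. In Lemma 3.3, the coordinates of $b/\varepsilon$ add $d$ sides of length $8/\varepsilon$. In Lemma 2.2, the condition $|b-b'|\le\delta$ produces the extra term $|x-y|+2\alpha|x|$, and $\alpha|x|\to0$ because $\alpha|x|^2$ is bounded. We do not claim that this bound is sharp.

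## 4. Counting Controls for the HJB Obstacle Problem

We first show that closeness of solutions forces closeness of Hamiltonians. For a positive definite matrix $S$, let $\Omega_S:=\{x:|S^{-1}x|\le1\}$.

**Lemma 4.1.** *Let $\Theta$ and $\Theta'$ be families, and let $\Omega$ be a translate of $\Omega_S$. Suppose that, on $\Omega$, the function $V$ is a quadratic polynomial with Hessian $X$ and satisfies $V-H_\Theta(X)=f$. Suppose further that, on $\Omega$, either $|V_{\Theta'}-V|\le\varepsilon$, or $|W_{\Theta'}-V|\le\varepsilon$ and $P<V-\varepsilon$. Then*
$$H_{\Theta'}(X-6\varepsilon S^{-2})\le H_\Theta(X)+\varepsilon,\tag{4.1}$$
$$H_{\Theta'}(X+6\varepsilon S^{-2})\ge H_\Theta(X)-\varepsilon.\tag{4.2}$$

*Proof.* We may take $\Omega=\Omega_S$. Let $Z$ denote $V_{\Theta'}$ or $W_{\Theta'}$. In the second case, $Z>P$ on $\Omega$. In both cases, therefore, $Z-H_{\Theta'}(D^2Z)=f$ holds in the viscosity sense in the interior of $\Omega$.

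The function $Z-V+3\varepsilon|S^{-1}x|^2$ is at most $\varepsilon$ at the centre and at least $2\varepsilon$ on the boundary. It has an interior minimum, at which
$$Z-H_{\Theta'}(X-6\varepsilon S^{-2})\ge f=V-H_\Theta(X).$$
This gives (4.1). An interior maximum of $Z-V-3\varepsilon|S^{-1}x|^2$ gives (4.2) in the same way. ∎

Our example rewards the controller in proportion to the volatility. For a small constant $0<\eta\le1/d$, which depends only on $d$ and is fixed below, let
$$\Theta:=\{(\sigma^2,\,-\eta\operatorname{tr}\sigma):\ \sigma\text{ symmetric},\ 0\le\sigma\le I\}.\tag{4.3}$$
For $0<S\le I$, put $X_S:=\frac\eta2S^{-1}$ and $\Delta_S(\sigma):=|S^{-1/2}(\sigma-S)|^2$. Expanding the square gives
$$\operatorname{tr}(\sigma^2X_S)-\eta\operatorname{tr}\sigma=\frac\eta2\big(\Delta_S(\sigma)-\operatorname{tr}S\big).\tag{4.4}$$
Thus $H_\Theta(X_S)=-\frac\eta2\operatorname{tr}S$, and the minimum is attained at $\sigma=S$.

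**Lemma 4.2.** *For sufficiently small $\eta$, there are admissible $f$ and $P$ with the following property. For every rational matrix $0<S\le I$, with least eigenvalue $t_d$, there is a translate of $\Omega_S$ on which $W_\Theta$ is quadratic with Hessian $X_S$ and*
$$W_\Theta-H_\Theta(X_S)=f,\qquad P=W_\Theta-\eta t_d/24 .$$

*Proof.* Fix $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(s)=s^2/4$ for $|s|\le2$. Fix a smooth radial function $0\le\zeta\le1$ that equals one for $|x|\le2$ and vanishes for $|x|\ge3$. In orthonormal coordinates in which $S=\operatorname{diag}(t_1,\dots,t_d)$, define
$$\begin{aligned}
Q_S&:=\eta\,\zeta\sum_jt_j\varphi(x_j/t_j),\\
f_S&:=Q_S-\operatorname{tr}(S^2D^2Q_S)+\eta\,\zeta\operatorname{tr}S,\\
P_S&:=Q_S-\frac{\eta t_d}{24}\min\{1,\ \max\{2-|S^{-1}x|,0\}\}.
\end{aligned}$$
These functions vanish for $|x|\ge3$. We have
$$\operatorname{tr}(S^2D^2Q_S)=\eta\sum_j\Big[\zeta t_j\varphi''(x_j/t_j)+2t_j^2\,\partial_j\zeta\,\varphi'(x_j/t_j)+t_j^2\,\partial_j^2\zeta\sum_it_i\varphi(x_i/t_i)\Big].$$
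Since all $t_j\le1$, the maximum norms and Lipschitz constants of $Q_S$, $f_S$ and $P_S$ are at most $C\eta$, uniformly in $S$. We choose $\eta$ so that they are at most one.

Using the control $\sigma=S$ and $\zeta\le1$, we find
$$Q_S-H_\Theta(D^2Q_S)-f_S=\operatorname{tr}(S^2D^2Q_S)-\eta\zeta\operatorname{tr}S-H_\Theta(D^2Q_S)\ge0$$
everywhere. On $2\Omega_S$, we have $\zeta=1$ and $D^2Q_S=X_S$, so equality holds there by (4.4). Also $P_S\le Q_S$, with equality outside $2\Omega_S$. Hence $Q_S$ is a classical solution of the obstacle problem with data $f_S$ and $P_S$.

Now enumerate the rational matrices $S$, translate the $l$-th triple $(Q_S,f_S,P_S)$ by $7l$ along a fixed axis, and add the results. The supports are disjoint. The sums $f$ and $P$ are therefore admissible, and the sum of the translates of $Q_S$ is a bounded classical solution. By uniqueness, it equals $W_\Theta$. ∎

From now on in this section, $f$ and $P$ are these functions. We set $\tau:=48\varepsilon/\eta$ and $K:=176d/\eta$.

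**Lemma 4.3.** *Let $\tau<1$, and let $\Theta'$ be a family with $\|W_{\Theta'}-W_\Theta\|_\infty\le\varepsilon$. For every $\tau I\le S\le I$, there is $(a',c')\in\Theta'$ with $\Delta_S(\sqrt{a'})\le K\varepsilon$.*

*Proof.* If $S$ is rational, then $\eta t_d/24\ge2\varepsilon$, so Lemmas 4.1 and 4.2 give (4.1) and (4.2) with $X=X_S$. By continuity, these inequalities hold for all $\tau I\le S\le I$.

We first show that no member of $\Theta'$ is much cheaper than the corresponding member of $\Theta$. Let $(\sigma^2,c')\in\Theta'$ with $\sigma\ge0$. Obtain $S$ from $\sigma$ by raising all eigenvalues below $\tau$ to $\tau$. Then
$$\operatorname{tr}(\sigma^2S^{-1})\le\operatorname{tr}\sigma,\qquad\operatorname{tr}(\sigma^2S^{-2})\le d,\qquad\operatorname{tr}S\le\operatorname{tr}\sigma+d\tau .$$
Inserting these into (4.2) gives
$$c'\ge-\eta\operatorname{tr}\sigma-31d\varepsilon .\tag{4.5}$$

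Now let $\tau I\le S\le I$ be arbitrary, and let $(\sigma^2,c')\in\Theta'$, $\sigma\ge0$, attain the minimum on the left of (4.1). By (4.4) and (4.5),
$$\frac\eta2\Delta_S(\sigma)\le32d\varepsilon+6\varepsilon|S^{-1}\sigma|^2 .$$
Moreover,
$$|S^{-1}\sigma|^2\le2d+2|S^{-1}(\sigma-S)|^2\le2d+2\Delta_S(\sigma)/\tau .$$
As $12\varepsilon/\tau=\eta/4$, we conclude that $\frac\eta4\Delta_S(\sigma)\le44d\varepsilon$. ∎

It remains to count. As in the approximation theory of smooth convex bodies (cf. [6]), we do so by comparing volumes for a suitable density.

**Theorem 4.4.** *Let $\Theta$ be the normalised family (4.3), and let $f$ and $P$ be the admissible functions of Lemma 4.2. There is $\varepsilon_0>0$, depending only on $d$, such that for $0<\varepsilon\le\varepsilon_0$ every family $\Theta'$ with $\|W_{\Theta'}-W_\Theta\|_\infty\le\varepsilon$ satisfies*
$$\#\Theta'\ge C^{-1}\Phi(\varepsilon).$$
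*The family $\Theta'$ need not be contained in $\Theta$.*

*Proof.* On $\mathcal S:=\{S:4K\varepsilon I\le S\le I\}$, consider the measure
$$d\mu:=\prod_jt_j^{-j/2}\,dS,$$
where $t_1\ge\dots\ge t_d$ are the eigenvalues of $S$. Since $4K\varepsilon\ge\tau$, Lemma 4.3 shows that $\mathcal S$ is covered by the sets
$$B(\sigma):=\{S\in\mathcal S:\Delta_S(\sigma)\le K\varepsilon\},\qquad\sigma=\sqrt{a'},\quad(a',c')\in\Theta'.$$

Let $S\in B(\sigma)$. Then $|S^{-1}\sigma-I|^2\le\Delta_S(\sigma)/(4K\varepsilon)\le\frac14$. The eigenvalues of $S^{-1}\sigma$ thus lie in $[\frac12,\frac32]$, which means $\frac12S\le\sigma\le\frac32S$. If $s_1\ge\dots\ge s_d$ are the eigenvalues of $\sigma$, it follows that $t_j\ge\frac23s_j$ and
$$\operatorname{tr}\big((S-\sigma)\sigma^{-1}(S-\sigma)\big)\le2K\varepsilon .$$
In an eigenbasis of $\sigma$, we therefore have $|(S-\sigma)_{ij}|\le(2K\varepsilon s_j)^{1/2}$ for $i\le j$. So $B(\sigma)$ has Lebesgue measure at most $C\varepsilon^{n/2}\prod_js_j^{j/2}$, while the density of $\mu$ on it is at most $C\prod_js_j^{-j/2}$. Hence
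$$\mu(B(\sigma))\le C\varepsilon^{n/2}.\tag{4.6}$$

To bound $\mu(\mathcal S)$ from below, we use (2.2) and restrict the eigenvalues to
$$t_j\in\begin{cases}[4^{-j},\ 2\cdot4^{-j}]&\text{if }w_j>0,\\ [4^{d+1}K\varepsilon,\ 4^{-d}]&\text{if }w_j=0,\\ [4^{d+1-j}K\varepsilon,\ 2\cdot4^{d+1-j}K\varepsilon]&\text{if }w_j<0.\end{cases}$$
For small $\varepsilon$, these conditions imply $t_j\ge2t_{j+1}$. The integrand is then at least $C^{-1}\prod_jt_j^{w_j-1}$. Integration over $t_j$ contributes at least $C^{-1}$, $C^{-1}\log(1/\varepsilon)$ and $C^{-1}\varepsilon^{w_j}$ in the three cases, respectively. By (2.1),
$$\mu(\mathcal S)\ge C^{-1}\varepsilon^{n/2}\Phi(\varepsilon).$$
Together with (4.6), this proves the theorem. ∎

## 5. Counting Controls for the HJB Equation

In Lemma 4.2, the obstacle allowed us to use a function that is only a supersolution away from the ellipsoids. Without an obstacle, we need exact solutions, and we change the running cost to obtain them. For a small constant $0<\eta\le1/d$, let
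$$\Theta:=\{(a,\ \tfrac\eta2|a|^2):\ 0\le a\le I\}.\tag{5.1}$$
For a diagonal matrix $X$, the inequality $|a|^2\ge\sum_ja_{jj}^2$ gives
$$H_\Theta(\eta X)=\eta\sum_jh(X_{jj}),\qquad h(s):=\min_{0\le\alpha\le1}\{\alpha s+\alpha^2/2\}.\tag{5.2}$$
The function $h$ is $1$-Lipschitz, vanishes for $s\ge0$ and equals $-s^2/2$ on $[-1,0]$. In this section, $\tau:=12\varepsilon/\eta$ and $K:=336d/\eta^2$.

**Lemma 5.1.** *Let $\eta$ be sufficiently small, depending only on $d$, and let $\tau\le\frac14$. Let $\Theta'$ be a family with $\|V_{\Theta'}-V_\Theta\|_\infty\le\varepsilon$ for all admissible $f$. For every orthogonal projection $\Pi$ and every $0\le A\le I-\Pi$, there is $(a',c')\in\Theta'$ with*
$$|a'-A|^2\le K\varepsilon\qquad\text{and}\qquad|\sqrt{a'}\,\Pi|^2\le K\varepsilon^2 .\tag{5.3}$$

*Proof.* Fix $\chi,\omega\in C_c^\infty(\mathbb R)$ with $\chi(s)=-s^2/2$ and $\omega(s)=1$ on $[-1,1]$. Fix a smooth convex function $\psi$ with $\psi(s)=s^2/2$ on $[-1,1]$ and $\psi''=0$ outside $[-2,2]$. Put $g(s):=\omega(s)\,\tau\psi(s/\tau)$.

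Then $g$ and $g'$ are bounded uniformly in $\tau$, and so are $g''$ and $g'''$ on $\{|s|\ge\frac12\}$. On $[-1,1]$, we have $g''\ge0$ and hence $h(g'')=0$. Thus $h(g'')$ is bounded and Lipschitz on $\mathbb R$, uniformly in $\tau$.

Choose orthonormal coordinates in which $\Pi$ projects onto the last $d-l$ axes and $A=\operatorname{diag}(\alpha_1,\dots,\alpha_l,0,\dots,0)$. Define
$$V:=\eta\sum_{j\le l}\alpha_j\chi(x_j)+\eta\sum_{j>l}g(x_j),\qquad f:=V-H_\Theta(D^2V).$$
By (5.2), $f$ is bounded with Lipschitz constant at most $C\eta$. It is therefore admissible for small $\eta$, and $V=V_\Theta$.

Let $S:=I-\Pi+\tau\Pi$. On $\Omega_S$, the function $V$ is quadratic with Hessian $X=\eta(\Pi/\tau-A)$, and $H_\Theta(X)=-\frac\eta2|A|^2$. So (4.1) and (4.2) hold for these $X$ and $S$.

For any $(a',c')\in\Theta'$, we apply (4.2) with $\Pi=0$ and $A=a'$, and get $c'\ge\frac\eta2|a'|^2-7d\varepsilon$. For general $\Pi$ and $A$, let $(a',c')$ attain the minimum on the left of (4.1). Using the bound on $c'$ and $6\varepsilon/\tau^2=\eta/(2\tau)$, we obtain
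$$\frac\eta2|a'-A|^2+\frac\eta{2\tau}\operatorname{tr}(a'\Pi)\le14d\varepsilon .$$
This implies (5.3). ∎

**Theorem 5.2.** *Let $\Theta$ be the normalised family (5.1), with $\eta$ as in Lemma 5.1. For $0<\varepsilon\le\varepsilon_0(d)$, every family $\Theta'$ with $\|V_{\Theta'}-V_\Theta\|_\infty\le\varepsilon$ for all admissible $f$ satisfies*
$$\#\Theta'\ge C^{-1}\varepsilon^{-\gamma}.$$

*Proof.* Let $k$ be as in (2.1). The orthogonal projections of rank $d-k$ form a compact smooth manifold of dimension $k(d-k)$. We can therefore choose at least $C^{-1}\varepsilon^{-k(d-k)}$ of them with mutual distances greater than $6\sqrt K\varepsilon$.

For each chosen $\Pi$, the matrices with $\frac12(I-\Pi)\le A\le I-\Pi$ form a convex body of dimension $k(k+1)/2$, whose shape does not depend on $\Pi$. We choose at least $C^{-1}\varepsilon^{-k(k+1)/4}$ of them with mutual distances greater than $2\sqrt{K\varepsilon}$. By (2.1), this gives at least $C^{-1}\varepsilon^{-\gamma}$ pairs $(\Pi,A)$. In view of Lemma 5.1, it suffices to show that no $a'$ satisfies (5.3) for two different pairs.

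Suppose that $a'$ does so for $(\Pi,A)$ and $(\hat\Pi,\hat A)$, and let $\sigma:=\sqrt{a'}$. For small $\varepsilon$ and $v$ in the range of $I-\Pi$, we have
$$|\sigma v|^2\ge\big(\tfrac12-\sqrt{K\varepsilon}\big)|v|^2\ge\tfrac14|v|^2 .$$
Consequently,
$$\tfrac12|(I-\Pi)\hat\Pi|\le|\sigma(I-\Pi)\hat\Pi|\le|\sigma\hat\Pi|+|\sigma\Pi|\le2\sqrt K\varepsilon .$$
For projections of equal rank, $|\Pi-\hat\Pi|^2=2|(I-\Pi)\hat\Pi|^2$. Hence $|\Pi-\hat\Pi|\le6\sqrt K\varepsilon$, which forces $\Pi=\hat\Pi$. Then $|A-\hat A|\le2\sqrt{K\varepsilon}$ forces $A=\hat A$. ∎

## 6. Passing to the Discrete Problems

Consider grids with mesh parameter $h$ that become dense in $\mathbb R^d$ as $h\to0$. Suppose that a numerical method, applied to a family $\Theta$ and a finite family $\Theta'$, produces grid functions $z_h$ and $z_h'$ that converge locally uniformly to $W_\Theta$ and $W_{\Theta'}$. Monotone, stable and consistent schemes have this property [2]. The assumption also covers penalised solutions, provided that the penalty parameter grows fast enough for them to converge.

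**Corollary 6.1.** *Under this assumption, the following hold.*

(i) *If $\Theta$ is normalised and $\Theta'$ is chosen by Theorem 3.4, then $\limsup_{h\to0}\|z_h-z_h'\|_\infty\le\varepsilon$ on every bounded set.*

(ii) *For the problem of Theorem 4.4 and $\varepsilon\le\varepsilon_0$, if $\|z_h-z_h'\|_\infty\le\varepsilon$ for all small $h$, then $\#\Theta'\ge C^{-1}\Phi(\varepsilon)$.*

*Proof.* Let $h\to0$, and apply Theorem 3.4 for (i) and Theorem 4.4 for (ii). ∎

In particular, no mesh-independent version of [12, Remark 7.1] that uses $m$ operators can guarantee an error of smaller order than $m^{-1/\gamma}$. If $d\equiv2\pmod3$, the barrier is $(\log m/m)^{1/\gamma}$. In two and three space dimensions, these orders are $(\log m/m)^{2/3}$ and $m^{-2/7}$.

## 7. Conclusion

For driftless HJB obstacle problems with state-independent coefficients and bounded Lipschitz data, the worst-case number of controls needed for accuracy $\varepsilon$ is of exact order $\Phi(\varepsilon)$. For the equation without obstacle, with accuracy required for all admissible sources, the order is the same unless $d\equiv2\pmod3$. In those dimensions, our bounds differ by one logarithm.

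With a controlled drift, the worst-case exponent for subsets of the control set lies between $\gamma$ and $\gamma+d/2$, and we have not determined it. We have also not treated control grids that vary with the state.

## References

[1] S. Arya, G. D. da Fonseca and D. M. Mount. Optimal area-sensitive bounds for polytope approximation. In *Proc. 28th Symposium on Computational Geometry*, 363–372, 2012.

[2] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.*, 4:271–283, 1991.

[3] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16:852–853, 1975.

[4] M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.*, 27:1–67, 1992.

[5] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.

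[6] P. M. Gruber. Asymptotic estimates for best and stepwise approximation of convex bodies I. *Forum Math.*, 5:281–297, 1993.

[7] E. R. Jakobsen and K. H. Karlsen. Continuous dependence estimates for viscosity solutions of fully nonlinear degenerate elliptic equations. *Electron. J. Differential Equations*, No. 39, 2002.

[8] L. Miao. Optimal control of scalar diffusions with finite action sets. arXiv:2610.37344, 2026.

[9] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[10] C. Reisinger and P. A. Forsyth. Piecewise constant policy approximations to Hamilton–Jacobi–Bellman equations. *Appl. Numer. Math.*, 103:27–47, 2016.

[11] J. H. Witte and C. Reisinger. A penalty method for the numerical solution of Hamilton–Jacobi–Bellman (HJB) equations in finance. *SIAM J. Numer. Anal.*, 49:213–231, 2011.

[12] J. H. Witte and C. Reisinger. Penalty methods for the solution of discrete HJB equations – continuous control and obstacle problems. arXiv:1105.5954, version of November 2011.
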